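# Optimal multidimensional dichotomy: the exact asymptotic number of sign queries in convex minimization on a hypercube

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimization of a smooth strongly convex function of a fixed number $n$ of variables on a hypercube is considered when only the signs of the partial derivatives can be observed. Nesterov's method on a square and the multidimensional dichotomy method choose their cuts from this information, and the known estimate for them is $O(2^{n^2}\log^n(1/\varepsilon))$ queries. It is shown that, for condition numbers polynomial in $1/\varepsilon$, the least expected number of queries needed to bring the Frank–Wolfe gap below $\varepsilon$ is $(1+o(1))\log_2^n(1/\varepsilon)/n!$. The upper estimate is attained by a new randomized dichotomy method. The lower estimate holds for exact signs and all randomized algorithms. For accuracy with respect to the function, the complexity is determined to within a factor of 4.

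Bibliography: 13 titles.

**Keywords:** multidimensional dichotomy, hypercube, sign oracle, lower complexity estimate, saddle-point problem.

## § 1. Introduction

Convex problems in a few variables arise as the duals of problems with a few constraints and, more generally, from saddle-point problems with one small group of variables. Every query to such a function requires solving a large auxiliary problem, so the number of queries governs the total cost.

This paper deals with the problem

$$\min_{x\in Q}f(x), \tag{1.1}$$

where $Q\subset\mathbb R^n$ is a hypercube with side $d$, the dimension $n$ is fixed, and $f$ is convex and has an $L$-Lipschitz gradient. For a required accuracy $\varepsilon$ we put

$$\ell=\log_2\frac{Ld^2}{\varepsilon}.$$

Nesterov's method on a square, analyzed in [2], minimizes $f$ along a midline and discards half of the square according to the sign of the transverse derivative. Alkousa, Gasnikov, Gladin, Kuruzov, Pasechnyuk and Stonyakin [1] extended it recursively to every dimension. With the accuracies of the subproblems fixed in advance, their Algorithm 6 branches only on the signs of partial derivatives. Their complexity estimate has the form $O(2^{n^2}\ell^n)$.

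When the whole gradient is available, cutting plane methods need only $O(n\log(1/\varepsilon))$ queries; see [3], and [4] for recent progress on saddle-point problems. It is therefore natural to ask how much of the estimate $2^{n^2}\ell^n$ is due to the method and how much to the information it uses. We show that the power $\ell^n$ is unavoidable and that the correct coefficient is $1/n!$ (see Table 1).

Table 1. Numbers of sign queries for problem (1.1)

| Source | Algorithms | Accuracy measure | Estimate |
|---|---|---|---|
| [1], Theorem 6 | deterministic | function | $O(2^{n^2}\ell^n)$ |
| [5], Theorem 2.10 | all | argument | $\Omega(\log(1/\varepsilon))$ |
| Theorem 1, a) | deterministic | gap or function | $\le(2^{n-1}+o(1))\,\ell^n/n!$ |
| Theorem 1, b) | randomized | gap or function | $\le(1+o(1))\,\ell^n/n!$ |
| Theorem 2 | all | gap | $\ge(1-o(1))\,\ell^n/n!$ |
| Theorem 2 | all | function | $\ge(1/4-o(1))\,\ell^n/n!$ |

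The same oracle was recently studied in [5], where halving all the sides at once is shown to be optimal on a special class of functions. Lower estimates for other one-bit first-order oracles were obtained in [6]; they concern the dependence on the dimension. If the direction of differentiation can be chosen freely, then the direction of the gradient can be recovered by bisection (see, for example, [7]), and cutting planes apply again. We know of no earlier lower estimate for (1.1) that is superlinear in $\ell$.

Nested bisection has also been studied for Tarski fixed points. There it is optimal in dimension two [8], but not in dimension three [9]. Our lower estimate shares its basic idea with those in [8], [10] and [11]: a comparison in an outer search becomes available only when an inner search is finished. Convexity creates two obstacles to this idea. It restricts how fast the inner solution can move. It also makes the gradient depend on the outer solution, and this dependence could be read from the exact positions at which the signs change.

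We overcome the first obstacle with random valleys whose roughness at each scale matches the curvature available there. We overcome the second with a smoothing that makes the signs exactly independent of the hidden data. This smoothing is a variant of the local infimal convolution in [13]. The upper estimates use an argument of Ekeland's type [12], which allows the box to shrink in all coordinates while only one coordinate is bisected.

The paper consists of the introduction, two main sections and conclusions. The theorems are stated in § 2.1, the methods are described in § 2.2, and the hard functions are constructed in § 2.3. The proofs are collected in § 3.

## § 2. Basic results

### 2.1. The statement of the problem and the main theorems

Throughout, $\|\cdot\|$ is the maximum norm, and $Q(x,s)=\{y\in Q\colon\|y-x\|\le s\}$. Since $n$ is fixed, a different choice of norms changes $\ell$ only by $O(1)$. All asymptotic statements refer to $\ell\to\infty$.

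**Assumption 1.** The function $f$ is convex and differentiable, and $\|\nabla f(x)-\nabla f(y)\|_1\le L\|x-y\|$ on $Q$.

**Assumption 2.** The function $f$ is $\mu$-strongly convex on $Q$, where $\mu=4^{-\ell}L$.

**Definition 1.** A *query* at $x$ returns the vector $(\operatorname{sgn}\partial_if(x))_{i=1}^n\in\{-1,0,1\}^n$.

**Definition 2.** A point $x\in Q$ is an *$\varepsilon$-solution* on $Q$ if its Frank–Wolfe gap is at most $\varepsilon$:

$$\max_{y\in Q}\langle\nabla f(x),x-y\rangle\le\varepsilon. \tag{2.1}$$

It is an *$\varepsilon$-minimizer* on $Q$ if $f(x)\le\min_Qf+\varepsilon$.

By convexity, every $\varepsilon$-solution is an $\varepsilon$-minimizer.

**Theorem 1.** a) *Under Assumption 1, a deterministic method finds an $\varepsilon$-solution in at most $(2^{n-1}+o(1))\,\ell^n/n!$ queries.*

b) *Under Assumptions 1 and 2, a randomized method always finds an $\varepsilon$-solution, and its expected number of queries is at most $(1+o(1))\,\ell^n/n!$.*

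**Theorem 2.** *Fix $\xi>0$. For large $\ell$ there is a distribution on infinitely differentiable functions satisfying Assumptions 1 and 2 with the following property. Every randomized algorithm making at most $(1-\xi)\,\ell^n/n!$ queries returns an $\varepsilon$-solution with probability $o(1)$. The same statement holds for $\varepsilon$-minimizers with $(1/4-\xi)\,\ell^n/n!$ queries.*

**Corollary.** *Under Assumptions 1 and 2, the least worst-case expected number of queries of an algorithm that always returns an $\varepsilon$-solution is*

$$(1+o(1))\,\frac1{n!}\log_2^n\frac{Ld^2}{\varepsilon}.$$

**Remark 1.** The hard functions are necessarily ill-conditioned. If the condition number is $\kappa$, then Theorem 1, a) reduces the side of a box containing the minimum point by a factor of $2\kappa$ in $O(\log^n(2\kappa))$ queries. Restarts then give a linear rate of convergence.

### 2.2. Dichotomy methods with shrinking boxes

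**2.2.1. Probes.** The methods are recursive. In § 2.2 and the corresponding proofs, $Q$ is a $k$-dimensional box with longest side $d$, and $\varepsilon$ is the accuracy required on it. We call $m=\log_2(Ld^2/\varepsilon)$ the *depth* of this subproblem. Decreasing $\varepsilon$ if necessary, we assume that $m\ge0$. The number $\ell$ always refers to the original problem, and all depths will be $O(\ell)$.

For $k=1$ we query both endpoints. Either one of them has zero gap, or the derivative changes sign between them. In the second case $\lceil m\rceil$ bisections give a point with $|f'|\le\varepsilon/d$. Thus $m+3$ queries suffice.

Let $k\ge2$. A *probe* of a box $P$ at $x_i=t$ with accuracy $\delta$ recursively finds a $\delta$-solution $x$ on the section $P\cap\{x_i=t\}$ and makes a query at $x$. It *discards* the closed half $\{y\in P\colon y_i\ge t\}$ if $\partial_if(x)\ge0$, and the half $\{y\in P\colon y_i\le t\}$ otherwise. By (2.1) and convexity,

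$$f(y)\ge f(x)-\delta\quad\text{for all }y\text{ in the discarded half.} \tag{2.2}$$

If the sides of $P$ are at most $d$, then one query at its centre $c$ determines a vertex $v(P)$ minimizing $\langle\nabla f(c),\cdot\rangle$ on $P$. Comparing $f$ with its linearization at $c$ gives

$$f(v(P))\le\min_Pf+Ld^2/8. \tag{2.3}$$

The first lemma says that one probe, in essence, halves the error in the function.

**Lemma 1.** *Let $P$ have sides at most $d$, let $\delta\le Ld^2/4$, and let an $e$-minimizer on $P$ be given. Then $N+O(\log\log_2(Ld^2/\delta))$ probes with accuracy $\delta$ produce a $(2^{-N}e+3\delta)$-minimizer on $P$.*

The second lemma allows the box to shrink even if it loses the minimum point. We call $x\in Q$ *$(e,g)$-good* if $f(y)\ge f(x)-e-g\|y-x\|$ for all $y\in Q$.

**Lemma 2.** *If $x$ is $(e,g)$-good and $x^+$ is an $e^+$-minimizer on $Q(x,s)$, then $x^+$ is $(e^+,g+e/s)$-good.*

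**2.2.2. The deterministic method.** Put $G=\varepsilon/(\ell^2d)$ and $B=\lceil\sqrt\ell\,\rceil$.

**Algorithm 1** (shrinking stage).

```
Require: a radius s and a 2Gs-minimizer x on Q.
τ := 0
while s > G/L do
    x := the result of Lemma 1 on Q(x,s), started from x, with
         N = B + ⌈log₂(2τ+2)⌉ and δ = 2^(−B)·Gs/3
    s := 2^(−B)·s,  τ := τ+1
end while
Ensure: x.
```

**Algorithm 2** (deterministic dichotomy).

```
Require: Q, ε.
x := v(Q),  e := Ld²
while e > 2Gd do
    x := the result of Lemma 1 on Q, started from x, with
         N = B+1 and δ = 2^(−B)·e/6
    e := 2^(−B)·e
end while
Ensure: the result of Algorithm 1 for the radius d and the point x.
```

**2.2.3. The randomized method.** The loop in Algorithm 2 does not shrink the box, and this costs a factor of 2 in each dimension. To avoid the loss, we look for a coordinate whose bisection localizes all the other coordinates as well.

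Let $p$ be the largest integer with $p^{2p+1}\le\sqrt\ell$. Choose $\nu\in\{1,\dots,p\}$ uniformly and put $b=p^{2\nu}$. Then choose $\omega\in\{0,\dots,b-1\}$ uniformly. Put

$$s_*=\frac{2^{-2b}G}{24L},\qquad\delta_*=\frac{\mu s_*^2}2.$$

A *precise probe* is a probe of the whole box $Q$ with accuracy $\delta_*$, carried out by Algorithm 2. All other probes, including those inside Algorithm 1, call Algorithm 3 recursively with fresh randomness.

**Algorithm 3** (randomized dichotomy).

```
Require: Q, ε.
c := the centre of Q,  s := 2^ω·d,  i := 1
while s > G/L do
 1: s' := 2^(−b)·s,  Δ := 2^(−b/p)·s'/24.
    Bisect the i-th side of Q(c,s) by probes of Q(c,s) with accuracy Gs
    until the remaining segment [t,t'] has length at most Δ.
 2: Repeat the probes made at t and t' (if any) as precise probes.
    If one of them now discards the opposite half, return the result
    of Algorithm 1 for the radius s and the point of this precise probe.
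 3: Make precise probes at x_i = t−Δ and x_i = t'+Δ, with these values
    clipped to the side of Q. Their points are the two candidates.
 4: For each candidate z make precise probes on all the hyperplanes
    x_j = z_j ± s'/2 that meet Q. Accept z if none of them discards z.
 5: if some z is accepted then c := z, s := s'  else i := (i mod k)+1.
end while
Ensure: the result of Algorithm 1 for the radius s and the point v(Q(c,s)).
```

**Remark 2** (saddle-point problems). The signs enter the analysis only through the case $k=1$, inequalities (2.2) and (2.3), and the bound on $\partial_1f$ in § 3.1. In the units $L=d=1$ all the accuracies and radii are at least $2^{-O(\ell)}$. Hence a sufficiently small gradient error of order $2^{-O(\ell)}$ changes each of these bounds by at most a factor of 2, and Theorem 1 persists after the accuracies are halved. For $f(x)=\max_yS(x,y)$, as in [1], § 2.3, a query then amounts to one approximate inner maximization. The number of inner problems falls from $O(2^{n^2}\ell^n)$ to the values in Theorem 1.

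### 2.3. Functions that are hard for sign queries

**2.3.1. Nested random valleys.** We first choose linearly independent vectors $b_1,\dots,b_n$. Suppose that $b_1,\dots,b_{k-1}$ are chosen. Their orthogonal hyperplanes and the coordinate hyperplanes cut $\mathbb R^n$ into pointed cones. Let $E_k$ be the finite set of vectors $h$ with $\|h\|_1=1$ that span the extreme rays of these cones. Take $b_k$ outside finitely many hyperplanes, so that both functions

$$\psi_k^\pm(h)=\sum_{i<k}|\langle b_i,h\rangle|\pm\langle b_k,h\rangle$$

satisfy $|\psi_k^\pm|\ge c_k$ on $E_k$ for some $c_k>0$. We also require $\|b_k\|\le c_i/(2n)$ for all $i<k$.

Fix an integer $J$, and let $K\to\infty$ be a real parameter. Below, $c$ and $C$ denote positive constants depending only on $n$ and $J$. Put

$$r_j=K^{-j},\qquad\eta_k=K^{-4^{n-k}},\qquad R_k=2(n-k)+2,\qquad D=4^n.$$

For the *levels* $k=n,n-1,\dots,1$ in turn, we define random fields $\gamma_{kj}$, $0\le j<J$, and put

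$$u_k^j(x)=\langle b_k,x\rangle-\sum_{j'<j}\gamma_{kj'}(x),\qquad u_k=u_k^J.$$

A *chain* for $(k,j)$ is a tuple $\mathbf a=(a_{k+1},\dots,a_n)$ of nonnegative integers with $a_i\le a_{i-1}-D$, where $a_k:=j$. The *position* of $x$ for this chain is

$$\pi_{\mathbf a}(x)=\biggl(\frac{u_i^{a_i}(x)}{\eta_kr_{a_i}}\biggr)_{i>k}\in\mathbb R^{n-k}.$$

The *nodes* of the chain are the points $v\in\mathbb Z^{n-k}$ with $\|v\|\le R_k/\eta_k$. Fix a smooth function $\beta\colon\mathbb R^{n-k}\to[0,1]$ that equals 1 for $\|\cdot\|\le1/2$ and 0 for $\|\cdot\|\ge1$. Set

$$\gamma_{kj}(x)=(2J)^{-n}r_j\sum_{\mathbf a}\sum_v\zeta_{kj\mathbf av}\,\beta(\pi_{\mathbf a}(x)-v), \tag{2.4}$$

where the sums run over the chains and their nodes. The coefficients $\zeta$ are independent and uniform on $[-1,1]$. For $k=n$ there is one empty chain with one node, so that $\gamma_{nj}$ is a random constant.

Clearly $|\gamma_{kj}|\le r_j$. Hence, for $K\ge4$, $R\ge2$ and $j'\ge j$,

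$$|u_k^j(x)|>Rr_j\ \Longrightarrow\ |u_k^{j'}(x)|>Rr_{j'},\quad|u_k^{j'}(x)|>Rr_j/4,\quad\operatorname{sgn}u_k^{j'}(x)=\operatorname{sgn}u_k^j(x). \tag{2.5}$$

With $\phi(t)=\sqrt{1+t^2}$ and a sufficiently small $\theta=\theta(n,J)>0$, put

$$g=\sum_{k=1}^n|u_k|+q,\qquad q=\theta\sum_{k=1}^n\sum_{j=0}^{J-1}r_j\,\phi(u_k^j/r_j).$$

**Lemma 3.** *For large $K$ and all values of the coefficients, $\|\nabla u_k^j-b_k\|_1\le C/K$. The function $g$ is convex and $C$-Lipschitz. On each fixed cube it is strongly convex with a modulus independent of $K$ and of the coefficients. There is a point $x^\circ$ with $\|x^\circ\|\le C$ such that*

$$g(x)-g(x^\circ)\ge\frac12\sum_k|u_k(x)|\ge c\|x-x^\circ\|. \tag{2.6}$$

**2.3.2. A smoothing that hides the higher levels.** Put $\lambda=K^{-J-D}$ and

$$\widehat g(x)=\min_{\|w\|\le\lambda}\Bigl\{g(x-w)+\frac\theta{2\lambda}\|w\|_2^2\Bigr\},\qquad f=\widehat g*\rho. \tag{2.7}$$

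Here $\rho$ is a fixed smooth probability density, rescaled to have support in $\|\cdot\|\le c_0\lambda$. The constant $c_0\le1$ is chosen in § 3.4.

The function $f$ is smooth and convex, $|f-g|\le C\lambda$, and $\nabla f$ is $C/\lambda$-Lipschitz. On each fixed cube the expression in braces is jointly strongly convex in $(x,w)$, uniformly in $K$. Hence $f$ is also strongly convex there, uniformly in $K$.

We write $U(x)=\{y\colon\|y-x\|\le2\lambda\}$.

**Lemma 4.** *Suppose that, for two choices of the coefficients, the functions $u_1,\dots,u_{k-1}$ coincide on $U(x)$, and $u_k$ has the same constant nonzero sign on $U(x)$. Then the query at $x$ has the same answer for both choices.*

**2.3.3. Simulating the oracle.** We answer the queries while disclosing the coefficients gradually. Given a query $x$, we scan the levels $k=n,\dots,1$.

At level $k$ we go through $j=0,\dots,J-1$. On reaching $j$ we know $u_k^j$ on $U(x)$. If $|u_k^j(x)|>R_0r_j$, the scan of this level ends. Otherwise we perform the following *test* $(k,j)$.

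Call a chain for $(k,j)$ *visible* if $|u_i^{a_i}(x)|\le R_0r_{a_i}$ for all $i>k$. By (2.5), the scans of the higher levels have shown which chains are visible and have determined their positions on $U(x)$. The other chains contribute nothing to (2.4) on $U(x)$.

1. The test is *open* if, for some visible chain, the lattice point nearest to $\pi_{\mathbf a}(x)$ is a node with an undisclosed coefficient. Otherwise it is *closed*. Ties between lattice points are broken by a fixed rule.
2. In an open test we ask whether $|u_k^{j+1}(x)|\le R_0r_{j+1}$. A positive answer is a *hit*. A negative answer is a *miss* and ends the scan of the level.
3. After a hit or a closed test we disclose, for every visible chain, all the nodes within distance 2 of $\pi_{\mathbf a}(x)$. This determines $u_k^{j+1}$ on $U(x)$, since positions vary by $o(1)$ there.

Level $k$ is *passed* if $|u_k(x)|\le R_0r_J$. In that case all the functions $u_k^j$ are known on $U(x)$. If every level is passed, then $g$ is known on $U(x)$, and so is the answer to the query.

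Otherwise let $k$ be the lowest level that is not passed. By Lemma 4, the answer is determined once the sign of $u_k(x)$ is known. By (2.5) we know this sign already, unless the scan ended in a miss at some $(k,j)$ with $|u_k^j(x)|\le2r_j$. In that case we ask for the sign and call this a *comparison* at $(k,j)$.

Consider a run of $T$ queries, where $T\to\infty$ and $T\le(J\log_2K)^n$. Let $H_{kj}$ be the number of hits at $(k,j)$.

**Lemma 5.** *The simulation can classify each comparison, before it is answered, as old or new in such a way that an old comparison has the same answer as an identified earlier one. The numbers $Z_{kj}$ of new comparisons at $(k,j)$ satisfy*

$$H_{k-1,j'}\ge\sum_{j\le j'-D}Z_{kj},\qquad2\le k\le n,\quad0\le j'<J. \tag{2.8}$$

**Lemma 6.** *Let $m_0=\lfloor\log_2(K/T^2)\rfloor$. With probability $1-o(1)$ we have $Z_{kj}\ge m_0H_{kj}$ for all $k$ and $j$.*

Together these lemmas charge $m_0^n$ queries to each monotone sequence of $n$ well-separated scales. This is the source of the coefficient $1/n!$.

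## § 3. Proofs

### 3.1. Proof of Lemma 1

All probes are made in the first coordinate. Let $\varphi(t)$ be the minimum of $f$ on $P\cap\{x_1=t\}$, let $\varphi^*=\min_Pf$, and let $t_0$ be the first coordinate of the given point. Then $\varphi$ is convex and $\varphi(t_0)\le\varphi^*+e$.

Probe at $t_0$. By symmetry we may suppose that the left half is discarded. Probe at the right end $t_0+W$ of the side. If this probe also discards the left half, then its point is a $\delta$-minimizer by (2.2). Otherwise $\partial_1f$ vanishes somewhere in $P$. Then $|\partial_1f|\le Ld$ on $P$, and $\varphi$ is $Ld$-Lipschitz.

Put $A=\lceil\log_2(Ld^2/\delta)\rceil$ and consider the list

$$t_0,\quad t_0+2^{-A}W,\quad t_0+2^{1-A}W,\quad\dots,\quad t_0+W.$$

Binary search, using $O(\log A)$ probes, finds two neighbours in the list of which the first discards the left half and the second discards the right half. Bisect between them $N$ times. The resulting segment $[t,t']$ satisfies

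$$t'-t\le\delta/(Ld)\qquad\text{or}\qquad t'-t\le2^{-N}(t-t_0).$$

By (2.2), it contains a point $\bar t$ with $\varphi(\bar t)\le\varphi^*+\delta$. In the first case $\varphi(t)\le\varphi(\bar t)+\delta$. In the second case, convexity on $[t_0,\bar t]$ gives $\varphi(t)\le\varphi(\bar t)+2^{-N}e$. We return the point of the probe at $t$, where the value of $f$ is at most $\varphi(t)+\delta$. ∎

### 3.2. Proof of Lemma 2

For $y\in Q(x,s)$ the required inequality is immediate. Let $\sigma=\|y-x\|>s$ and $z=x+(s/\sigma)(y-x)\in Q(x,s)$. By convexity,

$$f(y)\ge f(z)-\frac{\sigma-s}s\bigl(f(x)-f(z)\bigr)\ge f(x^+)-e^+-(\sigma-s)\Bigl(g+\frac es\Bigr).$$

It remains to note that $\sigma-s\le\|y-x^+\|$. ∎

### 3.3. Proof of Lemma 3

For a direction $h$ put

$$A_x(h)=\sum_{i=1}^n\sum_{a=0}^{J-1}r_a^{-1}\,\phi''(u_i^a/r_a)\,(\partial_hu_i^a)^2.$$

We show by downward induction on $k$ that

$$\|\nabla u_k^j-b_k\|_1\le C/K,\qquad|\partial_h^2u_k^j|\le(C/K)A_x(h). \tag{3.1}$$

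For $k=n$ both left-hand sides vanish. Let $k<n$. On the support of a term of (2.4) we have $|u_i^{a_i}|\le(R_k+1)r_{a_i}$, so that $\phi''(u_i^{a_i}/r_{a_i})\ge c$. The $i$th component $\pi_i$ of the position therefore satisfies

$$\|\nabla\pi_i\|_1\le\frac C{\eta_kr_{a_i}},\qquad(\partial_h\pi_i)^2+|\partial_h^2\pi_i|\le\frac{CA_x(h)}{\eta_k^2r_{a_i}}.$$

Since $a_i\le j-D$, we have $r_j/(\eta_k^2r_{a_i})\le1/K$. At most $C$ terms are nonzero near any point, so the chain rule gives (3.1).

By (3.1), for large $K$ each of the functions $q\pm u_1\pm\dots\pm u_n$ has second derivative at least $\theta A_x(h)/2$ along $h$. The function $g$ is their maximum and is therefore convex. The terms with $a=0$ give $A_x(h)\ge c\sum_i\langle b_i,h\rangle^2$ on a fixed cube, which proves strong convexity.

We also have $\|\nabla q\|_1\le2nJ\theta\max_k\|b_k\|_1$. Thus $g$ is $C$-Lipschitz, and $\nabla q$ can be made arbitrarily small by a choice of $\theta$ independent of $K$.

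The map $(u_1,\dots,u_n)$ differs from a fixed invertible linear map by a bounded $C/K$-Lipschitz map. By the contraction principle it has a zero $x^\circ$ with $\|x^\circ\|\le C$, and $\sum_k|u_k(x)|\ge2c\|x-x^\circ\|$ with $c$ independent of $\theta$. For small $\theta$ we get $|q(x)-q(x^\circ)|\le\frac12\sum_k|u_k(x)|$, and (2.6) follows. ∎

### 3.4. Proof of Lemma 4

Let $w(x)$ be the minimum point in (2.7). We first show that

$$\operatorname{sgn}\partial_if(x)=\operatorname{sgn}(w_i*\rho)(x). \tag{3.2}$$

Wherever $\widehat g$ is differentiable, its gradient is a subgradient at $w(x)$ of the function $\frac\theta{2\lambda}\|w\|_2^2$ restricted to $\|w\|\le\lambda$. Thus $\partial_i\widehat g$ has the sign of $w_i$, and it equals $\theta w_i/\lambda$ when $|w_i|<\lambda$.

Strong convexity in $w$ and the Lipschitz property of $g$ give

$$(\theta/\lambda)\|w(x')-w(x)\|_2^2\le C\|x'-x\|.$$

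Choose $c_0$ so that $\|w(x')-w(x)\|<\lambda/2$ whenever $\|x'-x\|\le c_0\lambda$. If $|w_i(x)|\ge\lambda/2$, then $w_i$ has a constant nonzero sign at all such $x'$. Otherwise $|w_i|<\lambda$ at all of them. In both cases (3.2) follows.

It remains to prove that $w(x')$ is the same for the two choices of coefficients whenever $\|x'-x\|\le c_0\lambda$. Let $z=x'-w(x')\in U(x)$ for the first choice. This point minimizes

$$g(z)+\frac\theta{2\lambda}\|x'-z\|_2^2\qquad\text{on the cube }\|z-x'\|\le\lambda.$$

Let $l\le k$ be the first index with $u_l(z)\ne0$. This index and the sign of $u_l(z)$ are the same for both choices. Let $\psi$ be the function $\psi_l^\pm$ with this sign. For either choice, the one-sided derivative of the objective at $z$ along $h\ne0$ differs from $\psi(h)$ by at most

$$\Bigl(\sum_{i>l}\|b_i\|+\frac CK+\|\nabla q(z)\|+\theta\Bigr)\|h\|_1<c_l\|h\|_1,$$

provided that $\theta$ is small and $K$ is large.

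The cone of feasible directions at $z$ is a union of orthants. Hence it is a union of cones used to define $E_l$. For every feasible $h\in E_l$, the optimality of $z$ gives $\psi(h)>-c_l$, and therefore $\psi(h)\ge c_l$. Both $\psi$ and $\|\cdot\|_1$ are linear on each of these cones. Consequently $\psi(h)\ge c_l\|h\|_1$ for all feasible $h$.

For the second choice of coefficients, all the feasible directional derivatives at $z$ are thus positive. By convexity, $z$ is the minimum point for that choice too. ∎

### 3.5. Proof of Lemma 5

*Roots.* A node first disclosed after a hit has that hit as its *root*. A node first disclosed in a closed test inherits the root, if there is one, of the lattice point nearest to the current position in the same chain.

Each query contains at most one test $(k,j)$. Hence a node whose root occurred at the query point $x'$ lies within $3T$ of $\pi_{\mathbf a}(x')$. A disclosed node without a root lies within $3T$ of a lattice point that is not a node.

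Consider a comparison at $(k,j)$, $k\ge2$, made at a point $x$. Since the test was open, some chain for $(k,j)$ satisfies

$$|u_i^{a_i}(x)|\le(R_k+1)r_{a_i},\qquad i>k.$$

The set of such chains is closed under the coordinatewise maximum. Let $\mathbf a$ be the largest of them, and put $a_k=j$.

For $j+D\le j'<J$, the tuple $(a_k,\dots,a_n)$ is a visible chain for $(k-1,j')$. The position of $x$ for it has norm at most $(R_{k-1}-1)/\eta_{k-1}$. Level $k-1$ is passed, so the nearest node is disclosed. This node has a root, because $3T+1<1/\eta_{k-1}$. We call it the *$j'$-root of the comparison*. Its query point $x'$ satisfies

$$|u_i^{a_i}(x')-u_i^{a_i}(x)|\le K\eta_{k-1}r_{a_i},\qquad k\le i\le n. \tag{3.3}$$

*A root determines the answer.* Put $\delta_i=K\eta_{k-1}/(\eta_i\cdots\eta_n)$. By the choice of the exponents, $\delta_i\le K^{-2}$ for $i\ge k$. We prove by downward induction on $i\ge k$ that

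$$|u_i^a(x')-u_i^a(x)|\le C\delta_i\,r_{\min(a,a_i)},\qquad0\le a\le a_i+1. \tag{3.4}$$

In view of (3.3), it suffices to show that $|\gamma_{ia}(x')-\gamma_{ia}(x)|\le C\delta_ir_a$ for $a\le a_i$. For $i=n$ the fields are constant. For $i<n$ take a chain $\mathbf a'$ for $(i,a)$. There are two cases.

1. Suppose that $a'_l\le a_l$ for all $l>i$. By the induction hypothesis, the positions of $x$ and $x'$ differ by at most $C\delta_{i+1}/\eta_i=C\delta_i$. The contribution of this chain therefore changes by at most $C\delta_ir_a$.

2. Otherwise let $l>i$ be the first index with $a'_l>a_l$. Then $a_l+1\le a'_l\le a_{l-1}-D$. By the maximality of $\mathbf a$, we have $|u_l^{a_l+1}(x)|>(R_k+1)r_{a_l+1}$. By the induction hypothesis, this function changes by at most $Cr_{a_l+1}/K$ between $x$ and $x'$. Hence (2.5) gives $|u_l^{a'_l}|>(R_k+\frac12)r_{a'_l}$ at both points. Since $R_i\le R_k$, the chain contributes nothing at either point.

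This proves (3.4).

At $x$ we have $|u_k^{j+1}(x)|>R_0r_{j+1}$, where $R_0\ge4$. By (3.4) with $i=k$, the number $u_k^{j+1}(x')$ has the same sign and exceeds $3r_{j+1}$ in absolute value. By (2.5),

$$\operatorname{sgn}u_k(x)=\operatorname{sgn}u_k(x').$$

Call a comparison at level $k\ge2$ *old* if, for some $j'$, it has the same $j'$-root as an earlier comparison at this level. The two then have the same answer. All other comparisons, including all those at level 1, are *new*. The new comparisons at $(k,j)$ with $j\le j'-D$ have distinct $j'$-roots, which proves (2.8). ∎

### 3.6. Proof of Lemma 6

Fix $(k,j)$, the randomness of the algorithm, and the coefficients of all the fields except $\gamma_{kj}$. The simulation depends on the remaining coefficients only through the disclosed values, the outcomes of the open tests $(k,j)$, and the answers to the new comparisons at $(k,j)$. Indeed, every other question concerns a function that is computed by (2.4) from fixed coefficients and from functions already known on $U(x)$.

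Fix $H\ge1$, a set $I$ of $H$ query numbers, and a string of $m_0H$ signs. Run the simulation with guessed answers. An open test $(k,j)$ is declared a hit exactly when its query number is in $I$. The new comparisons at $(k,j)$ are answered from the string. If the string runs out or the guesses lead to a contradiction, the run stops.

This run uses the coefficients of $\gamma_{kj}$ only after disclosing them. At a declared hit, some nearest node has an undisclosed coefficient, which is therefore still uniform on $[-1,1]$. This coefficient enters $u_k^{j+1}(x)$ with the factor $-(2J)^{-n}r_j$. So the declared hit is genuine with conditional probability at most $C/K$. Whether it is genuine is determined by the coefficients disclosed immediately afterwards. Hence the probability that all $H$ hits occur and are genuine is at most $(C/K)^H$.

If the true run has $H_{kj}=H$ and $Z_{kj}\le m_0H$, then it coincides with one of at most $T^H2^{m_0H}$ guessed runs, and all its hits are genuine. Therefore

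$$\mathsf P(Z_{kj}<m_0H_{kj})\le\sum_{H\ge1}\Bigl(\frac{CT2^{m_0}}K\Bigr)^H\le\sum_{H\ge1}\Bigl(\frac CT\Bigr)^H=o(1).$$

It remains to sum over the $nJ$ pairs $(k,j)$. ∎

### 3.7. Proof of Theorem 1

*The shrinking stage.* Before iteration $\tau$ of Algorithm 1 the point $x$ is $(2Gs,2\tau G)$-good. This holds for $\tau=0$. If it holds for $\tau$, then $x$ is a $(2\tau+2)Gs$-minimizer on $Q(x,s)$. Lemma 1 returns a $2G\cdot2^{-B}s$-minimizer there, and Lemma 2 gives the statement for $\tau+1$.

At the end $s\le h:=G/L\le d$. For $y\in Q$ put $z=x+(h/d)(y-x)$. Smoothness and goodness give

$$\frac hd\langle\nabla f(x),x-y\rangle\le f(x)-f(z)+\frac{Lh^2}2\le(2\tau+3)Gh.$$

Since $\tau=O(\ell)$, the gap is at most $(2\tau+3)Gd\le\varepsilon$ for large $\ell$.

Note that $\log_2(Ld/G)=m+o(\ell)$. An iteration with $s=2^{-r}d$ increases $r$ by $B$. It uses $(1+o(1))B$ probes, each of depth at most $m-r+o(\ell)$.

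*Part* a). By (2.3) and Lemma 1, the point $x$ in Algorithm 2 is always an $e$-minimizer. The method is therefore correct. An iteration with $e=2^{-r}Ld^2$ increases $r$ by $B$ and uses $(1+o(1))B$ probes of depth at most $r+o(\ell)$.

Suppose that problems of dimension $k-1$ and depth $t$ cost at most $\alpha t^{k-1}/(k-1)!+o(\ell^{k-1})$ queries, uniformly for $t=O(\ell)$. Comparing sums with integrals, we see that each of the two stages costs at most

$$\int_0^m\frac{\alpha t^{k-1}}{(k-1)!}\,dt+o(\ell^k)=\frac{\alpha m^k}{k!}+o(\ell^k). \tag{3.5}$$

In dimension one $\alpha=1$. Induction gives the factor $2^{n-1}$.

*Part* b): *correctness.* Let $x^*$ be the minimum point on $Q$, and let $f^*=f(x^*)$. If a precise probe at $x_i=t$ discards $x^*$, then its point is a $\delta_*$-minimizer by (2.2). By strong convexity,

$$|t-x_i^*|\le s_*. \tag{3.6}$$

Within the loop we have $s_*\le\Delta$ and $\delta_*\le Gs$. By (3.6), an accepted candidate lies within $s'/2+s_*\le s'$ of $x^*$. Thus $x^*\in Q(c,s)$ at all times.

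Suppose that the method leaves the loop at step 2. The ordinary and the precise probe discard opposite closed halves, both of which contain the section. One of them contains $x^*$. Applying (2.2) once or twice shows that the point of the precise probe is a $(Gs+\delta_*)$-minimizer on $Q$. If instead the loop ends with $s\le G/L$, then $v(Q(c,s))$ is a $2Gs$-minimizer by (2.3). In both cases Algorithm 1 receives a valid input.

*Part* b): *a condition for success.* We call one pass through the loop an *attempt*. It *fails* if it reaches step 5 with no accepted candidate. For an integer $r\ge1$ put $\varrho_r=2^{-r}d/4$ and

$$v_r=\min\{f(y)\colon y\in Q,\ \|y-x^*\|\ge\varrho_r\},\qquad S_r=\{y\in Q\colon f(y)\le v_r\},$$

$$W_i(r)=\max_{y\in S_r}|y_i-x_i^*|,\qquad\operatorname{lag}_i(r)=\log_2\frac{\varrho_r}{W_i(r)}.$$

The function $f$ increases strictly along rays from $x^*$, so $\max_iW_i(r)=\varrho_r$. The sets $S_r$ are nested. Hence

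$$\min_i\operatorname{lag}_i(r)=0,\qquad\operatorname{lag}_i(r')\le\operatorname{lag}_i(r)+r-r'\quad\text{for }r'\le r. \tag{3.7}$$

We claim that an attempt with $s'=2^{-r}d$ and $\operatorname{lag}_i(r)\le b/p$ does not fail. In this case $W_i(r)\ge6\Delta$. If the attempt reaches step 3, then $x_i^*\in[t-s_*,t'+s_*]$ by (3.6). The two sections in step 3 therefore lie on opposite sides of $x^*$, possibly passing through it, and within $3\Delta$ of it.

Take $y\in S_r$ attaining $W_i(r)$. One of the two sections meets the segment from $x^*$ to $(x^*+y)/2$. Since $v_r-f^*\ge\mu\varrho_r^2/2>2\delta_*$, its candidate $z$ satisfies

$$f(z)\le f^*+\tfrac12(v_r-f^*)+\delta_*<v_r.$$

Thus $\|z-x^*\|<s'/4$. By (3.6), the candidate is accepted. In particular, by (3.7), at most $k$ attempts are made with each value of $s$.

*Part* b): *the number of probes.* The attempts with a common $s$ form a *round*. The rounds have $r=b-\omega,\,2b-\omega,\dots$, with $r\le m+o(\ell)$. Call $r$ *bad* if $b/p<\operatorname{lag}_i(r)\le pb$ for some $i$.

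Divide the rounds into groups of $p$ consecutive rounds, the last group possibly being shorter. For each group take a coordinate with zero lag in its last round. By (3.7), this coordinate has lag at most $pb$ throughout the group, so it can fail only in bad rounds. Any $k$ consecutive failures involve every coordinate. Hence a group with $N$ bad rounds contains at most $k(1+N)$ failures.

The intervals $(b/p,pb]$ are disjoint for different $\nu$. So each $r$ is bad for at most $k$ of the $p$ values of $\nu$. Given $\nu$, it occurs as a round with probability at most $1/b$. Therefore the expectation of $b$ times the number of bad rounds is $O(\ell/p)$.

An attempt makes at most $b+b/p+7$ ordinary probes, and there are $O(\ell/(pb))$ groups. Thus the expected number of ordinary probes in failed attempts is $O(\ell/p)=o(\ell)$. An attempt that leaves the loop at step 2 adds $O(\sqrt\ell)$ ordinary probes. The number of precise probes is $O(\ell/b)=o(\ell)$, and their depth is $O(\ell)$ by Assumption 2. All these probes together cost $o(\ell^k)$ queries in expectation.

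A successful attempt with $s=2^{-r}d$ increases $r$ by $b$ and makes $(1+o(1))b$ ordinary probes of depth at most $m-r+o(\ell)$. Algorithm 1 continues from the radius at which the loop stopped. So the range $0\le r\le m$ is now traversed once rather than twice, and the total expected cost is bounded by (3.5). Induction gives $\alpha=1$ in every dimension. ∎

### 3.8. Proof of Theorem 2

We count the output of the algorithm as one more query. Fix a large $J$ and an integer $J'$ with $1\le J'\le J$. Let $M$ be the number of integer tuples $(j_1,\dots,j_n)$ with $0\le j_n<J'$ and $j_{k+1}+D\le j_k<J$ for $k<n$. Then

$$M=\frac{J^n-(J-J')^n}{n!}+O(J^{n-1}),$$

where the implied constant depends only on $n$.

Suppose that some query satisfies

$$|u_n(x)|\le r_{J'}. \tag{3.8}$$

By (2.5), its scan of level $n$ gets through all the tests with $j<J'$. The only coefficient of $\gamma_{nj}$ can first be disclosed only after a hit, so $H_{nj}\ge1$ for $j<J'$. Each query contains at most one comparison. Outside an event of probability $o(1)$, alternating Lemma 6 with (2.8) therefore gives

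$$T\ge\sum_jZ_{1j}\ge m_0^nM=(1-o(1))\,M\log_2^nK.$$

Hence an algorithm with at most $(1-\xi/2)M\log_2^nK$ queries attains (3.8) with probability $o(1)$.

Let $Q$ be a fixed cube that contains the 2-neighbourhood of $x^\circ$ for all values of the coefficients, and take $L=C/\lambda$.

*The gap.* Take $J'=J$ and $\varepsilon=c/2$, with $c$ as in (2.6). An $\varepsilon$-solution $x$ is an $\varepsilon$-minimizer, so $\|x-x^\circ\|\le1$ for large $K$. Then $Q$ contains the unit neighbourhood of $x$, and (2.1) gives $\|\nabla f(x)\|_1\le c/2$. Consequently

$$c\|x-x^\circ\|-C\lambda\le f(x)-f(x^\circ)\le\frac c2\|x-x^\circ\|.$$

Thus $\|x-x^\circ\|\le C\lambda$, which implies (3.8). Here $\ell=(J+D)\log_2K+O(1)$, and $M/(J+D)^n\to1/n!$ as $J\to\infty$. Choosing $J$ large in terms of $\xi$ gives the first estimate.

*The function.* Take $\varepsilon=r_{J'}/4$. By (2.6), every $\varepsilon$-minimizer satisfies (3.8). Now $\ell=(J+J'+D)\log_2K+O(1)$. Let $J,J'\to\infty$ with $J/(J+J')\to t=2^{-1/n}$. Since $0\le2t-1\le t^2$,

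$$\frac{n!\,M}{(J+J'+D)^n}\to t^n-(2t-1)^n\ge t^n-t^{2n}=\frac14.$$

This gives the second estimate.

In both cases the condition number of $f$ on $Q$ is $O(1/\lambda)=O(2^\ell)$, so Assumption 2 holds for large $\ell$. Every large $\ell$ is obtained for some $K$. Finally, translating and rescaling the variables and multiplying $f$ by a positive constant preserve the signs, the number $\ell$ and the condition number. This gives arbitrary prescribed $Q$, $L$ and $\varepsilon$. ∎

## § 4. Conclusions

The number of sign queries needed to solve a smooth strongly convex problem on a hypercube of fixed dimension has been found to be asymptotically $\ell^n/n!$. The $n$th power of the logarithm in the estimate for the multidimensional dichotomy method therefore comes from the information the method uses. It cannot be lowered by randomization or by using all $n$ exact signs at every point.

The factor $2^{n^2}$, on the other hand, can be replaced by $1/n!$. The reason is the same in the method and in the hard functions: an inner search has to be repeated only at scales finer than the current scale of the outer search.

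Two constants remain undetermined. For deterministic methods the coefficient of $\ell^n/n!$ lies between $1$ and $2^{n-1}$. For randomized methods and accuracy with respect to the function it lies between $1/4$ and $1$. The terms $o(1)$ depend on $n$ and decrease slowly, so the results make no claim about running times at moderate accuracy.
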